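# A Short Proof of the Share Guarantees of the Method of Equal Shares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maly, Rey, Endriss and Lackner showed that the share-based Method of Equal Shares satisfies Local-FS and EJS-1 for arbitrary costs, and Local-EJS for unit costs. We give a short, self-contained proof of all three guarantees. It pauses the rule once, at a price fixed by a well-chosen project, and needs no induction over the rounds. The same argument yields Local-EJS whenever projects with more supporters never cost less.

## 1 Introduction

In participatory budgeting (PB), citizens vote on which projects to fund from a common budget. One way of judging the outcome is to ask how much money was spent on each of them. The *share* of Lackner et al. (2021) measures this by charging every funded project to its supporters in equal parts.

Maly et al. (2023) built a family of fairness axioms on this notion. Their central result concerns $\mathrm{MES}_{share}$, a variant of the Method of Equal Shares (Peters and Skowron, 2020; Peters et al., 2021). It comes in three parts, which are Theorem 4, Proposition 8 and Theorem 10 of their full version:

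- The rule satisfies local fair share (Local-FS).
- It satisfies extended justified share up to one project (EJS-1).
- If all projects cost 1, it satisfies local extended justified share (Local-EJS).

We reprove all three, for every way of breaking ties.

The difficulty lies in the last two parts. There, a group could pay for a set $P$ of projects by itself, and one has to show that its members get good value for their money. Peters et al. (2021) prove the analogue of EJS-1 for additive utilities. The first version of their paper does so through an auxiliary run with unlimited budgets and a convex payment function. Maly et al. refer to Peters et al. for EJS-1. For Local-EJS they give a separate argument, which follows the group's budgets until someone runs short and then compares extremal share-per-load ratios in two further claims. Brill et al. (2023) use the same scheme for other satisfaction functions.

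The simplest earlier route we know is that of Skowron (2026, Theorems 2 and 3). He takes the best-priced *unselected* project of $P$, bounds the group's payments by induction over the rounds, and converts this bound into a utility guarantee. This gives EJS-1. Local-EJS is not among his statements.

Our proof rests on choosing a different project. Each project of $P$ has a price at which the group could buy it alone. We call the project *late* if the rule passes this price, or stops, without having selected it. We then take the best-priced *late* project, even if the rule selects it afterwards. All better-priced projects of $P$ were bought on time, so the payment bound that needed an induction now holds by definition. Budgets are inspected at a single moment, and one two-line computation gives both EJS-1 and unit-cost Local-EJS.

This choice, which we have not seen in the proofs above, is our contribution. The other ingredients are known. Pausing at price 1 is how Maly et al. prove Local-FS, and Neoh and Teh (2026) analyse a different rule by pausing it at a target level. The price at which a group can buy a project alone appears in all the proofs for Equal Shares just mentioned. The closing computation is the usual comparison of a greedy knapsack solution with a competitor (Dantzig, 1957).

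**Roadmap.** Section 2 fixes notation. Section 3 defines the rule and treats Local-FS, and Section 4 contains the main argument. Section 5 shows that the same choice removes the induction from Skowron's proof for general additive utilities.

## 2 The Model

An *instance* consists of a finite non-empty set $\mathcal P$ of projects, a cost function $c:\mathcal P\to\mathbb N$ and a budget limit $b>0$. For $X\subseteq\mathcal P$ we put $c(X)=\sum_{p\in X}c(p)$. The instance has *unit costs* if every project costs 1.

Each agent $i\in\mathcal N=\{1,\dots,n\}$ approves a set $A_i\subseteq\mathcal P$ and is called a *supporter* of the projects in it. We write $n_p$ for the number of supporters of $p$ and assume, as Maly et al. do, that $n_p\ge1$. A *budget allocation* is a set $\pi\subseteq\mathcal P$ with $c(\pi)\le b$. A rule satisfies an axiom if all its outputs do.

**Definition 1 (Share).** The share that agent $i$ obtains from $X\subseteq\mathcal P$ is
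$$\mathit{share}(X,i)=\sum_{p\in X\cap A_i}\frac{c(p)}{n_p}.$$

The share is additive and monotone in $X$.

## 3 Fair Share

The first axiom asks that every rejected project would, if added, leave one of its supporters with their due part of the budget.

**Definition 2 (Local-FS).** A budget allocation $\pi$ satisfies Local-FS if every $p\in\mathcal P\setminus\pi$ has a supporter $i$ with
$$\mathit{share}(\pi\cup\{p\},i)\ge\min\{b/n,\ \mathit{share}(A_i,i)\}.$$

**Definition 3 ($\mathrm{MES}_{share}$).** Every agent starts with $b/n$ units of money, and projects are selected one per round. Let $m_i$ be the money that agent $i$ currently holds. An unselected project $p$ is *$\alpha$-affordable*, for $\alpha\ge0$, if
$$\sum_{i\in\mathcal N}\min\{m_i,\ \alpha\cdot\mathit{share}(\{p\},i)\}=c(p).\tag{1}$$
If no project is $\alpha$-affordable for any $\alpha$, the rule stops. Otherwise it selects a project that is $\alpha$-affordable for the least possible $\alpha$, and each agent pays their term of (1). We call this $\alpha$ the *price* of the round.

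Fix a run of the rule, with ties broken arbitrarily, and let $\pi$ be its output. For $X\subseteq\pi$, let $\ell_i(X)$ be the amount that agent $i$ pays for the projects in $X$.

For $\lambda\ge0$, let $\pi[\lambda]$ be the set of projects selected before the first round whose price exceeds $\lambda$. If there is no such round, let $\pi[\lambda]=\pi$. These sets grow with $\lambda$. The following lemma is all we need to know about the rule.

**Lemma 1.** *Let $N$ be a non-empty set of supporters of a project $p$, and let $W=\pi[n_p/|N|]$.*

*(a) For every agent $i$ and every $X\subseteq W$, we have $|N|\cdot\ell_i(X)\le n_p\cdot\mathit{share}(X,i)$.*

*(b) If $p\notin W$, then some $i\in N$ has $\ell_i(W)>b/n-c(p)/|N|$.*

*Proof.* Part (a) holds because every project in $W$ was bought at a price of at most $n_p/|N|$.

For (b), suppose that every member of $N$ still holds at least $c(p)/|N|$ once $W$ has been selected. At $\alpha=n_p/|N|$, each of them contributes exactly $c(p)/|N|$ to the sum in (1), so the sum is at least $c(p)$. By continuity, $p$ is $\alpha$-affordable for some $\alpha\le n_p/|N|$. Hence there is a further round with price at most $n_p/|N|$, contrary to the definition of $W$. ∎

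Applied to all supporters of a project, the lemma gives the argument of Maly et al. for their first guarantee.

**Theorem 2.** *$\mathrm{MES}_{share}$ satisfies Local-FS for arbitrary costs.*

*Proof.* Let $p\notin\pi$ and let $N$ be the set of its supporters, so that $|N|=n_p$. By Lemma 1, some $i\in N$ has
$$\mathit{share}(\pi[1],i)\ge\ell_i(\pi[1])>b/n-c(p)/n_p.$$
Thus $\mathit{share}(\pi\cup\{p\},i)>b/n$. ∎

## 4 Justified Share

The other two axioms concern groups that agree on a set of projects and own enough money to buy it.

**Definition 4 (Cohesive groups).** For $P\subseteq\mathcal P$, a non-empty group $N\subseteq\mathcal N$ is *$P$-cohesive* if $P\subseteq A_i$ for all $i\in N$ and $c(P)\le|N|\cdot b/n$.

**Definition 5 (EJS-1 and Local-EJS).** For a budget allocation $\pi$, consider the inequality
$$\mathit{share}(\pi\cup\{r\},i)\ge\mathit{share}(P,i).\tag{2}$$

- $\pi$ satisfies *EJS-1* if, for every $P$ and every $P$-cohesive group $N$, there are $i\in N$ and $r\in\mathcal P$ for which (2) holds.
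- $\pi$ satisfies *Local-EJS* if, for every $P$, every $P$-cohesive group $N$ and every $r\in P\setminus\pi$, there is $i\in N$ for which (2) holds.

**Theorem 3.** *$\mathrm{MES}_{share}$ satisfies EJS-1 for arbitrary costs, and Local-EJS for unit costs.*

*Proof.* Let $N$ be $P$-cohesive. Both conditions are trivial if $P\subseteq\pi$, so assume otherwise. Call $q\in P$ *late* if $q\notin\pi[n_q/|N|]$. Every project in $P\setminus\pi$ is late. Choose a late project $p$ with the fewest supporters, and put
$$W=\pi[n_p/|N|],\qquad Q=\{q\in P\mid n_q<n_p\}.$$
Since $p\notin W$, Lemma 1(b) provides an agent $i\in N$.

No $q\in Q$ is late, so $q\in\pi[n_q/|N|]\subseteq W$, and Lemma 1(a), applied to $q$, gives $|N|\cdot\ell_i(\{q\})\le c(q)$. Therefore
$$c(P)-c(p)\;<\;|N|\cdot\ell_i(W)\;\le\;c(Q)+n_p\cdot\mathit{share}(W\setminus Q,i).$$
The first inequality comes from cohesiveness and the choice of $i$. The second uses Lemma 1(a) for $W\setminus Q$.

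Now let $r\in P\setminus W$ be any project with $c(r)\ge c(p)$. Every project in $P\setminus Q$ has at least $n_p$ supporters, so
$$\mathit{share}(W\setminus Q,i)\;>\;\frac{c(P)-c(Q)-c(r)}{n_p}\;\ge\;\mathit{share}\big(P\setminus(Q\cup\{r\}),i\big).$$
Adding $\mathit{share}(Q\cup\{r\},i)$ to both ends gives $\mathit{share}(W\cup\{r\},i)>\mathit{share}(P,i)$. As $W\subseteq\pi$, this implies (2).

For EJS-1, take $r=p$. With unit costs, every $r\in P\setminus\pi$ qualifies, which gives Local-EJS. ∎

Theorems 2 and 3 together are the result of Maly et al. Unit costs served only to ensure that $c(r)\ge c(p)$, and a weaker assumption does this too.

**Proposition 4.** *Suppose that $n_p<n_q$ implies $c(p)\le c(q)$ for all projects $p$ and $q$. Then the output of $\mathrm{MES}_{share}$ satisfies Local-EJS.*

*Proof.* In the proof of Theorem 3, let $p$ be a cheapest project among the late ones with the fewest supporters. Every $r\in P\setminus\pi$ is late, so $n_r\ge n_p$. Then $c(r)\ge c(p)$, by the choice of $p$ if $n_r=n_p$ and by the assumption otherwise. ∎

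Maly et al. point out that the rule can fail Local-EJS for general costs. The next example confirms this and shows where the condition $c(r)\ge c(p)$ matters.

**Example 1.** Let $b=20$, and let $p_1,\dots,p_5$ cost $10,3,8,6,2$, respectively. There are two agents, with $A_1=\{p_2,p_3,p_4,p_5\}$ and $A_2=\{p_1,p_4,p_5\}$. With ties broken by lowest index, the rule selects $p_1$ and $p_2$ at price 1, then $p_4$ at price 2, and stops. Agent 1 obtains a share of 6.

The group $\{1\}$ is $P$-cohesive for $P=\{p_3,p_5\}$, and $\mathit{share}(P,1)=9$. Our proof chooses $p=p_3$, and adding this project raises the share to 14. Adding the cheaper project $p_5$ raises it only to 7, so Local-EJS fails.

## 5 Relationship with Strong EJR+

One may ask whether our proof is short only because the share is a special utility function. To compare like with like, we reprove the inductive part of Skowron's argument in its original generality. Nothing above depends on this section.

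Let costs be positive, and let each agent have additive utilities $u_i\ge0$. The Method of Equal Shares is obtained from Definition 3 by replacing $\mathit{share}(\{p\},i)$ with $u_i(p)$. We keep the notation $\pi$, $\pi[\lambda]$ and $\ell_i$. For a fixed group $N$, put
$$\rho(q)=\frac{c(q)}{\sum_{i\in N}u_i(q)},$$
with $\rho(q)=\infty$ if the denominator is zero, and let $\pi[\infty]=\pi$. The following property is called *strong EJR+ up to one*.

**Proposition 5 (Skowron, 2026, Theorem 3).** *For every group $N$ and every project $t\notin\pi$ with $\rho(t)<\infty$, some $i\in N$ satisfies*
$$\sum_{q\in\pi\cup\{t\}}u_i(q)\cdot\min\{\rho(q),\rho(t)\}>b/n.$$

*Proof.* Call $q\in\pi\cup\{t\}$ late if $q\notin\pi[\rho(q)]$. Then $t$ is late. Choose a late project $p$ with least $\lambda=\rho(p)$, so that $\lambda\le\rho(t)$, and let $W=\pi[\lambda]$.

The amounts $\lambda u_i(p)$, for $i\in N$, add up to $c(p)$. So, as in Lemma 1(b), some $i\in N$ has $\ell_i(W)+\lambda u_i(p)>b/n$. Every $q\in W$ was bought at a price of at most $\min\{\rho(q),\lambda\}$, because $q$ is not late if $\rho(q)<\lambda$. Hence
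$$b/n<\sum_{q\in W\cup\{p\}}u_i(q)\cdot\min\{\rho(q),\lambda\}.$$
The claim follows from $W\cup\{p\}\subseteq\pi\cup\{t\}$ and $\lambda\le\rho(t)$. ∎

## 6 Conclusion

Each of the three guarantees of $\mathrm{MES}_{share}$ can be read off a single moment of its run. For Local-FS, we pause at price 1. For EJS-1, and for Local-EJS with unit costs, we pause at the price of the late project with the fewest supporters. The argument also gives Local-EJS when costs do not decrease with support. It does not settle the question of Maly et al. whether some polynomial-time rule satisfies Local-EJS for arbitrary costs.

## References

Brill, M., Forster, S., Lackner, M., Maly, J., and Peters, J. (2023). Proportionality in approval-based participatory budgeting. In *Proceedings of AAAI 2023*. arXiv:2302.03672.

Dantzig, G. B. (1957). Discrete-variable extremum problems. *Operations Research* 5(2).

Lackner, M., Maly, J., and Rey, S. (2021). Fairness in long-term participatory budgeting. In *Proceedings of IJCAI 2021*.

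Maly, J., Rey, S., Endriss, U., and Lackner, M. (2023). Fairness in participatory budgeting via equality of resources. In *Proceedings of AAMAS 2023*. Full version: arXiv:2205.07517.

Neoh, T. Y., and Teh, N. (2026). Strengthening proportionality in participatory budgeting with additive utilities. arXiv:2609.08888.

Peters, D., Pierczyński, G., and Skowron, P. (2021). Proportional participatory budgeting with additive utilities. In *Proceedings of NeurIPS 2021*. First version (2020): arXiv:2008.13276.

Peters, D., and Skowron, P. (2020). Proportionality and the limits of welfarism. In *Proceedings of EC 2020*.

Skowron, P. (2026). Robust proportionality axioms for additive utilities. arXiv:2610.15516.
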